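\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[margin=25mm]{geometry}
\DeclareMathOperator{\KS}{\mathrm{C}}
\DeclareMathOperator{\KP}{\mathrm{K}}
\newcommand{\cnd}{{\mskip 1mu | \mskip 1mu}}
\newtheorem{proposition}{\textsc{Proposition}}
\newtheorem*{corollary}{\textsc{Corollary}}
\theoremstyle{definition}
\newtheorem*{definition}{\textsc{Definition}}
\theoremstyle{remark}
\newtheorem{lemma}{\textsc{Lemma}}
\newtheorem*{question}{\textsc{Question}}

\title{Which complexity functions\\ come from universal machines?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bauwens, Kozachinskiy and Shen (2025) proved for five types of machines that optimal machines and universal (by adjunction) machines have exactly the same complexity functions. They left open the case of conditional prefix-stable machines, and asked three further questions about the exact classes of complexity functions. We answer all four questions.

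We compare optimality and universality for eighteen types of machines. For fifteen of them, including the open case, the two classes of functions coincide. For the three monotone types they differ, but every optimal machine can still be matched by a universal one on all sufficiently long strings.

An upper semicomputable integer function $K(x\cnd y)$ whose Kraft sums are at most $1/2$ is known to be the complexity function of a prefix-free machine. We show that $1/2$ cannot be increased, even for prefix-stable machines. So the best additive constant in the conditional coding theorem (where the machine may depend on the semimeasure) is $2$ bits. We also show that prefix-free and prefix-stable machines give different classes of conditional complexity functions, and that no condition on the number of strings of each complexity characterizes plain complexity functions among the upper semicomputable ones.
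\end{abstract}

\section{Machines and their complexity functions}

Think of a partial computable function $U$ on binary strings as a machine that restores an object from its description. The machine has its own \emph{complexity function}
\[
\KS_U(x)=\min\{|p|\colon U(p)=x\}.
\]
There are two traditional ways to say that a machine is good enough to define Kolmogorov complexity. Following Kolmogorov~\cite{kolmogorov}, we call $U$ \emph{optimal} if $\KS_U\le \KS_V+O(1)$ for each machine $V$. Following Solomonoff~\cite{solomonoff}, we call $U$ \emph{universal} (by adjunction) if each machine $V$ has the form $p\mapsto U(vp)$ for a suitable string $v$.

The second requirement is strictly stronger. For instance, the domain of an optimal machine can be a simple set~\cite[Proposition~2.8]{bds}, while a universal machine has to simulate the nowhere defined one and so is undefined on all extensions of some string. As long as complexity is measured with $O(1)$ precision, the difference is invisible. Here we look at the \emph{exact} functions $\KS_U$. Does universality restrict them? And can they be recognized without mentioning machines?

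\section{What was known, and what is new?}

Both problems come from Bauwens, Kozachinskiy and Shen~\cite{bks}. Their Propositions~1--3 (with the remark that closes their Section~4) show that an optimal machine can be replaced by a universal one with the same complexity function in five settings: plain and prefix-free machines, with or without conditions, and prefix-stable machines without conditions. Their Question~6 asks about prefix-stable machines with conditions. Earlier, Wood, Sunehag and Hutter~\cite{wsh} had considered a similar problem for semimeasures on the binary tree. There the answer is negative: some maximal lower semicomputable semimeasure is not generated by any universal monotone machine.

We give a positive answer to Question~6 as a part of a more general statement. It covers eighteen types of machines, including those for decision complexity, for monotone complexity, and for conditions that are understood as prefixes. The replacement is possible for all the types except the three monotone ones, and for those it is possible if we may change the complexity of strings of bounded length (Proposition~\ref{main}). This exception cannot be removed (Proposition~\ref{monotone}).

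As for the second problem, Proposition~2 of~\cite{bks} solves it for unconditional prefix complexity. An integer function $K$ is the complexity function of a prefix-free (equivalently, prefix-stable) machine if and only if it is upper semicomputable and $\sum_x2^{-K(x)}\le1$. Questions~4 and~5 of~\cite{bks} ask whether this description, or at least the equivalence of the two kinds of machines, extends to conditional complexity. Both statements fail, and we find the exact point where this happens. They hold for functions with Kraft sums at most $1/2$, and they are false for every larger bound (Propositions~\ref{threshold} and~\ref{freestable}).

Question~3 of~\cite{bks} asks for a description of plain complexity functions and suggests a counting condition. This condition is not sufficient, and no other condition on the number of strings of each complexity characterizes this class among the upper semicomputable functions. In fact, the class is $\Sigma^0_3$-complete (Proposition~\ref{plain}).\footnote{In Questions~3 and~4 of~\cite{bks} we take the functions to be upper semicomputable, as the context there requires.} All the counterexamples differ from the corresponding standard complexity function only by $O(1)$.

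\section{Eighteen types of machines}

A string may be regarded as a finished object or as the known part of a longer sequence. Making this choice separately for descriptions, objects and conditions, one gets eight versions of complexity; see Uspensky and Shen~\cite{us}, the book~\cite[Chapter~6]{suv}, or Andreev, Posobin and Shen~\cite[Section~2.2]{aps}. Since exact values matter for us, we also distinguish between prefix-free and prefix-stable machines, and list the unconditional versions separately.

Two strings are \emph{comparable} if one is a prefix of the other. The empty string is denoted by $\Lambda$, and logarithms are binary. From now on a \emph{machine} is a (computably) enumerable set $U$ of triples of strings $(p,y,x)$. We write $U(p,y)$ for the set of all $x$ such that $(p,y,x)\in U$, and say that $p$ \emph{describes} these $x$ given $y$. We let
\[
\KS_U(x\cnd y)=\min\{|p|\colon x\in U(p,y)\},
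\]
where $\min\varnothing=\infty$.

\begin{definition}
A \emph{type} of machines is given by three independent choices.
\begin{itemize}
\item \emph{Objects} are \emph{isolated} (each $U(p,y)$ has at most one element) or are \emph{prefixes} (each $U(p,y)$ is the set of all non-empty prefixes of some finite or infinite sequence). In the second case $\Lambda$ is not counted as an object.
\item \emph{Descriptions} are \emph{plain} (no restriction), \emph{prefix-free} (if $p$ is a proper prefix of $p'$, then for each $y$ at least one of the sets $U(p,y)$ and $U(p',y)$ is empty), or \emph{prefix-stable} (if $p$ is a prefix of $p'$, then $U(p,y)\subseteq U(p',y)$).
\item \emph{Conditions} are \emph{absent} (only $y=\Lambda$ is used), \emph{isolated} (no restriction), or are \emph{prefixes} (if $y$ is a prefix of $y'$, then $U(p,y)\subseteq U(p,y')$).
\end{itemize}
The three types where descriptions are prefix-stable and objects are prefixes are called \emph{monotone}.
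\end{definition}

For isolated objects we get the usual plain and prefix complexities. If objects are prefixes, then plain descriptions give decision complexity, and prefix-stable descriptions give monotone complexity. Conditions as prefixes are used, for example, to define stopping time complexity~\cite{aps}.

\begin{definition}
Fix a type. A machine $U$ of this type is \emph{optimal} if for each $V$ of this type there is a constant $c$ such that $\KS_U(x\cnd y)\le\KS_V(x\cnd y)+c$ for all $x,y$. It is \emph{universal} if for each $V$ of this type there is a string $v$ such that $U(vp,y)=V(p,y)$ for all $p,y$.
\end{definition}

Universal machines are optimal, and they exist for the usual reason. A type is specified by some closure rules and some forbidden pairs of triples, and we can decide whether the closure of a finite set contains a forbidden pair. By ignoring the triples that would create such a pair, we get an effective list $V_0,V_1,\ldots$ of all machines of the type. Then $W(1^e0p,y)=V_e(p,y)$ is a universal machine. (Here and below, the values that are not specified are empty.)

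\section{From optimality to universality: all the types}

\begin{proposition}\label{main}
Let $U$ be an optimal machine of one of the eighteen types.

\textup{(a)}~If the type is not monotone, there is a universal machine $U'$ of the same type such that $\KS_{U'}(x\cnd y)=\KS_U(x\cnd y)$ for all $x$ and $y$.

\textup{(b)}~If the type is monotone, there are a universal machine $U'$ of the same type and a number $n$ such that this equality holds for all $y$ and all $x$ of length greater than~$n$. Moreover, for each $y$ all the exceptional $x$ are prefixes of one $n$-bit string.
\end{proposition}

For isolated objects and conditions and prefix-stable descriptions, part~(a) answers Question~6 of~\cite{bks}.

\begin{proof}
As in~\cite{bks}, the plan is to vacate a part of the tree of descriptions and to put a universal machine there. We start with the second step.

\begin{lemma}\label{insert}
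Let $D$ be a machine of the same type as $U$ with $\KS_D\ge\KS_U$, and let $d$ be a number. Assume that $D(q,y)=\varnothing$ for all $y$ and all $q$ that extend $0^d$. If descriptions are not plain, assume the same for the prefixes $q$ of $0^d$. Then $\KS_U\le\KS_{U'}\le\KS_D$ for some universal $U'$ of this type.
\end{lemma}

\begin{proof}[Proof of the lemma]
Take a universal $W$ and an integer $c\ge0$ such that $\KS_U\le\KS_W+c$. Let $U'(0^{d+c}r,y)=W(r,y)$, and let $U'$ coincide with $D$ on the other descriptions. If descriptions are not plain, the proper prefixes of $0^{d+c}$ describe nothing, so in all cases $U'$ has the required type. It is universal, and $\KS_{U'}=\min(\KS_D,\KS_W+d+c)\ge\KS_U$.
\end{proof}

For plain descriptions, the argument of~\cite[Proposition~1]{bks} works with all kinds of objects and conditions. Consider the machine $V(1^k0r,y)=U(0^{2k}r,y)$ and an integer $c\ge0$ such that $\KS_U\le\KS_V+c$. For $k=c+2$ we have $|1^k0r|+c<|0^{2k}r|$, so no shortest $U$-description starts with $0^{2k}$. We erase all the descriptions that start with $0^{2k}$ and apply Lemma~\ref{insert}.

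Now let descriptions be prefix-free or prefix-stable. We need a useless description for every condition. It has to be found effectively, its length has to be bounded independently of the condition, and its prefixes have to be useless as well. We look for it next to a description of another object. (This refines the idea of~\cite[Lemma~1]{bks}, where the growth of an interval is limited by its neighbors.)

\begin{lemma}\label{neighbors}
There are a constant $a$ and an algorithm that, given any $n$ and $y$, finds two different strings $x,x'$ of length $n+1$ and two strings $p,p'$ such that
\[
x\in U(p,y),\qquad x'\in U(p',y),\qquad n<|p|,|p'|\le 2n+a,
\]
and $p$ and $p'$ have the same first $n$ bits. If conditions are prefixes, these four strings can be chosen independently of $y$.
\end{lemma}

\begin{proof}[Proof of the lemma]
In every type there is a machine where $1^{|x|}0x$ describes $x$ for all conditions. By optimality, for some $a$ all the strings of length $n+1$ have $U$-descriptions of length at most $2n+a$, for all $n$ and $y$. Enumerate $U$ until one such description is found for each of these $2^{n+1}$ strings.

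These descriptions are pairwise incomparable. Indeed, one description cannot describe two different strings of the same length. This is enough in the prefix-free case. In the prefix-stable case we note that the longer of two comparable descriptions would describe both strings.

Append infinitely many zeros to each description. Two of the resulting sequences have the same first $n$ bits. The corresponding descriptions $p,p'$ are incomparable, so they differ at a position where both are defined. This position is not among the first $n$, and therefore $|p|,|p'|>n$.

If conditions are prefixes, the strings found for $y=\Lambda$ are good for all $y$.
\end{proof}

Denote the string $p$ from this lemma by $p_n(y)$, and let
\[
V(1^k0r,y)=U(p_{2k}(y)\,r,\,y)
\]
for all $k,r,y$. This is a machine of the same type as $U$. (If conditions are prefixes, we use here that $p_{2k}(y)$ does not depend on $y$.) So $\KS_U\le\KS_V+c$ for some integer $c\ge0$. Fix $k=c+1$ and $n=2k$. For a given $y$, let $x,x',p,p'$ be the strings provided by Lemma~\ref{neighbors} for this $n$. Since $k+1+c=n$, for all $r$ and $z$ we have
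\begin{equation}\label{short}
z\in U(pr,y)\quad\Longrightarrow\quad\KS_U(z\cnd y)\le n+|r|.
\end{equation}

Suppose that $q$ is a shortest $U$-description of some $z$ given $y$, and that $q$ is comparable with $p$. Since $|p|>n$, the case $q=pr$ contradicts~\eqref{short}. So $q$ is a proper prefix of $p$. For prefix-free descriptions this is impossible, because $p$ describes~$x$.

For prefix-stable descriptions we get $z\in U(p,y)$, and~\eqref{short} gives $|q|=\KS_U(z\cnd y)\le n$. Then $q$ is a prefix of $p'$ too, and $z\in U(p',y)$. If objects are isolated, this means that $x=z=x'$, which is again impossible. If objects are prefixes, then $z$ is comparable with two different strings $x,x'$ of length $n+1$, so $z$ is a proper prefix of~$x$.

Thus we may erase all the descriptions comparable with $p$. For a non-monotone type no complexity changes. For a monotone type only the complexities of the proper prefixes of $x$ can change.

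It remains to move the vacated place to a position that does not depend on~$y$. Let $q\oplus p$ be the string $q$ with the bits inverted at all the positions where $p$ has a one. The map $q\mapsto q\oplus p$ is a bijection that preserves lengths and the prefix order, and it sends $0^{|p|}$ to $p$. With $p=p_n(y)$, let
\[
D(q,y)=\begin{cases}
\varnothing&\text{if $q$ is comparable with $0^{|p|}$,}\\
U(q\oplus p,y)&\text{otherwise.}
\end{cases}
\]
This is a machine of the same type as $U$. Prefix-stability survives because the set of strings incomparable with $0^{|p|}$ is closed under extension. If conditions are prefixes, the inclusion for conditions survives because $p$ does not depend on $y$. We have $\KS_D\ge\KS_U$, with equality outside the exceptions just described.

Finally, let $d=2n+a$. For each $y$ we have $|p|\le d$, so every string comparable with $0^d$ is comparable with $0^{|p|}$. Lemma~\ref{insert} now gives the required~$U'$.
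\end{proof}

\section{Monotone complexity: the exceptions are needed}

For a monotone type, Proposition~\ref{main} allows one exceptional string of each length up to some $n$. This is the best possible statement, and $n$ has to depend on the machine. The example imitates the one given for semimeasures in~\cite[Theorem~16]{wsh}, where no mass is lost at the first bit.

\begin{proposition}\label{monotone}
For each monotone type and each $n\ge1$ there is an optimal machine $U$ with the following property. For every universal $U'$ of this type, every condition $y$ and every $j\in\{1,\ldots,n\}$, some string $x$ of length $j$ satisfies $\KS_{U'}(x\cnd y)>\KS_U(x\cnd y)$.
\end{proposition}

\begin{proof}
Let $W$ be universal. The machine $U$ copies the first $n$ bits of the description and applies $W$ to the rest. Formally, a string of length less than $n$ describes its own non-empty prefixes, and for $|s|=n$ the set $U(sr,y)$ consists of the non-empty prefixes of $s$ and of the strings $sz$ with $z\in W(r,y)$.

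Then $\KS_U(x\cnd y)\le|x|$ for $|x|\le n$. For $|s|=n$ and non-empty $z$ we have
\[
\KS_U(sz\cnd y)\le n+\KS_W(z\cnd y)\le\KS_W(sz\cnd y)+O(1),
\]
since deleting the first $n$ bits of the outputs of $W$ gives a machine of the same type. So $U$ is optimal.

A universal $U'$ simulates the empty machine with some prefix $v$. By prefix-stability, no string comparable with $v$ describes anything. Hence fewer than $2^j$ descriptions of length $j$ are in use, and each of them describes at most one string of length $j$ given $y$. So some $x$ of length $j$ has no description of length $j$. By prefix-stability it has no shorter description either, and $\KS_{U'}(x\cnd y)>j\ge\KS_U(x\cnd y)$.
\end{proof}

\begin{question}
Is there a simple criterion, in terms of the function $\KS_U$, for an optimal monotone machine $U$ to have a universal replacement with no exceptions?
\end{question}

\section{Conditional prefix complexity: how much space is needed?}

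In this section objects and conditions are isolated. A function $K(x\cnd y)$ with values in $\mathbb N\cup\{\infty\}$ is \emph{upper semicomputable} if the relation $K(x\cnd y)\le\ell$ is enumerable. Its \emph{weight} is the supremum of its Kraft sums,
\[
\sup_y\ \sum_x2^{-K(x\cnd y)}.
\]
The \emph{cone} of a string $p$ is the set of its infinite extensions. We call $|p|$ the \emph{depth} of the cone, so its uniform measure $\mu$ is $2^{-|p|}$. Two cones are either nested or disjoint.

If $U$ is prefix-free or prefix-stable, then $\KS_U$ is upper semicomputable and has weight at most $1$, since descriptions of different objects have disjoint cones. A prefix-free machine becomes prefix-stable, with the same complexity function, if we add all the extensions of its descriptions. We write $\KP(x\cnd y)$ for the complexity function of some fixed universal prefix-free machine.

\subsection{One half is enough}\label{half}

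Let us first recall the standard positive result. The Kraft--Chaitin lemma (see \cite{chaitin} or~\cite[p.~94]{suv}) provides an algorithm that receives natural numbers $\ell_1,\ell_2,\ldots$ with $\sum_i2^{-\ell_i}\le1$ one by one, and answers each $\ell_i$ with a string of length $\ell_i$, so that the answers are pairwise incomparable.

Let $K$ be upper semicomputable and have weight at most $1/2$. For each $y$, enumerate without repetitions the pairs $(x,\ell)$ with $\ell\ge K(x\cnd y)$, and use this algorithm to give $x$ a description of length $\ell$. The requests add up to $2\sum_x2^{-K(x\cnd y)}\le1$. So \emph{$K=\KS_U$ for some prefix-free machine $U$}.

In particular, every upper semicomputable function of weight at most $1$ is at least $\KP-O(1)$: add $1$ to it and use optimality. Together with Proposition~\ref{main}, this shows that an upper semicomputable $K=\KP+O(1)$ of weight at most $1/2$ is the complexity function of a universal prefix-free machine, and also of a universal prefix-stable machine.

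\subsection{Prefix-stable machines: no better constant}

The construction above spends half of the space on descriptions that become obsolete. A prefix-stable machine has a way to save it: a shorter description may absorb the older descriptions of the same object. One could hope that this allows weight $1$, or at least some weight above $1/2$. It does not, even if we only ask for $\KS_U\le K$ instead of equality.

\begin{proposition}\label{threshold}
For every $\varepsilon>0$ there is an upper semicomputable integer function $K=\KP+O(1)$ of weight at most $1/2+\varepsilon$ such that every prefix-stable \textup(and so every prefix-free\textup) machine $U$ satisfies $\KS_U(x\cnd y)>K(x\cnd y)$ for some $x$ and $y$.
\end{proposition}

This answers Question~4 of~\cite{bks}. The proof uses a game, a technique surveyed in~\cite{games}. Passing to larger and larger requests, so that the small gaps left earlier become useless, is an idea known from Robson's bounds for storage allocation~\cite{robson} and from G\'acs's separation of monotone and a priori complexities~\cite{gacs}. What we add is an averaging argument that gives the exact loss.

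\begin{proof}
Alice makes \emph{requests} $(x,\ell)$, one at a time, and waits for the answer to each of them. Bob has to answer $(x,\ell)$ with a cone of depth $\ell$. Answers for different objects must be disjoint, while answers for the same object may be nested. The \emph{weight of an object} is $2^{-\ell}$ for the smallest $\ell$ requested for it so far, or $0$ if there were no requests.

Here is an example. Alice requests depth $3$ for five objects. The answers meet at least three of the four cones of depth $2$, and two answers share one of these cones. Then she requests depth $2$ for both of these two objects, and Bob cannot serve them both. The total weight is $7/8$.

\begin{lemma}\label{game}
For every integer $T\ge1$ Alice has a computable strategy such that, whatever Bob does, some request remains unanswered, and the total weight of the objects (this request included) is at most $1/2+1/T$.
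\end{lemma}

\begin{proof}[Proof of the lemma]
Let
\[
\rho=\frac{2T}{T+1},\qquad \gamma=2^{-2T},\qquad M=2^{2T}+1,\qquad
\ell_i=2T+(M-i)T\quad(0\le i\le M).
\]
The strategy consists of phases $i=1,\ldots,M$. In phase $i$ Alice takes $N=\gamma2^{\ell_{i-1}}$ fresh objects and plays rounds $t=0,1,\ldots,T-1$. In round $t$ she requests depth $\ell_{i-1}-t$ for each of these objects, which brings their total weight to $2^t\gamma$. So all the depths used in phase $i$ lie in $(\ell_i,\ell_{i-1}]$.

Let $B_{i,t}$ be the union of all the cones of depth $\ell_i$ that contain an answer given by the end of round $t$ of phase $i$, including the answers of earlier phases. Let $B_i$ be this set at the end of phase $i$, and let $B_0=\varnothing$. Note that $B_{i-1}\subseteq B_{i,t}$. After round $t$ Alice computes
\[
g_t=\mu(B_{i,t}\setminus B_{i-1}),
\]
and she ends the phase as soon as
\begin{equation}\label{stop}
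g_t\ge\rho\,2^t\gamma.
\end{equation}

We claim that this happens in one of the $T$ rounds, provided that Bob keeps answering. Assume that all $T$ rounds of phase $i$ are completed and~\eqref{stop} fails every time.

First, all the answers of this phase are disjoint from $B_{i-1}$. Indeed, their depths are at most $\ell_{i-1}$. An answer that meets $B_{i-1}$ would contain one of the cones of depth $\ell_{i-1}$ that form $B_{i-1}$, and so would contain an earlier answer for a different object.

Let $\mathcal I$ be the family of those answers of this phase that are maximal by inclusion among its $NT$ answers. They are pairwise disjoint. For $I\in\mathcal I$, let $b(I)$ be the round when $I$ was given, and let $a(I)\le b(I)$ be the first round when some answer contained in $I$ was given. All the answers contained in $I$ belong to one object and were given in rounds $a(I),\ldots,b(I)$. So their number is at most
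\[
b(I)-a(I)+1\le2^{b(I)-a(I)}.
\]
Each of the $NT$ answers lies in some $I\in\mathcal I$, and $\mu(I)=2^{b(I)-\ell_{i-1}}$. Therefore
\begin{equation}\label{count}
\sum_{I\in\mathcal I}2^{-a(I)}\mu(I)\ge NT\,2^{-\ell_{i-1}}=T\gamma.
\end{equation}

On the other hand, each $I$ lies inside one cone of depth $\ell_i$, and this cone is a part of $B_{i,t}$ for all $t\ge a(I)$. (So Bob pays for the whole of $I$ from the moment when he first touches it.) This gives
\begin{equation}\label{pay}
g_t\ge\sum_{I\colon a(I)\le t}\mu(I).
\end{equation}
Let $\lambda_t=2^{-t-1}$ for $t<T-1$, and let $\lambda_{T-1}=2^{-(T-1)}$. Then $\sum_{t=a}^{T-1}\lambda_t=2^{-a}$ for $0\le a<T$, and $\sum_{t=0}^{T-1}\lambda_t2^t=(T+1)/2$. Adding the inequalities~\eqref{pay} with coefficients $\lambda_t$ and using~\eqref{count}, we get
\[
T\gamma\ \le\ \sum_{I\in\mathcal I}2^{-a(I)}\mu(I)\ \le\ \sum_{t=0}^{T-1}\lambda_tg_t\ <\ \rho\gamma\,\frac{T+1}{2}\ =\ T\gamma.
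\]
This contradiction proves the claim.

So for each completed phase $i$, the measure $\mu(B_i\setminus B_{i-1})$ is at least $\rho$ times the total weight of the objects of this phase. In particular, it is at least $\gamma$. These sets are disjoint and $M\gamma>1$, so the $M$ phases cannot all be completed, and some request remains unanswered. The objects of the completed phases have total weight at most $1/\rho=1/2+1/(2T)$. The unfinished phase adds at most $2^{T-1}\gamma=2^{-T-1}\le1/(2T)$.
\end{proof}

Identify conditions with natural numbers, and let $V_0,V_1,\ldots$ be an effective list of all prefix-stable machines. For each $y$, run the strategy of Lemma~\ref{game} against the following Bob: on request $(x,\ell)$ he searches for a string $p$ of length $\ell$ with $x\in V_y(p,y)$, and answers with its cone. His answers are legal. By prefix-stability, the search succeeds whenever $\KS_{V_y}(x\cnd y)\le\ell$.

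Let $A(x\cnd y)$ be the smallest depth requested for $x$ in this play, or $\infty$ if there is none. The function $A$ is upper semicomputable and has weight at most $1/2+1/T$. For each $y$, the unanswered request gives an $x$ with $\KS_{V_y}(x\cnd y)>A(x\cnd y)$. Now let
\[
K=\min(A,\ \KP+T).
\]
The last inequality remains true for $K$. The weight of $K$ is at most $1/2+1/T+2^{-T}$, which is below both $1/2+\varepsilon$ and $1$ for large $T$. Hence $\KP-O(1)\le K\le\KP+T$.
\end{proof}

This determines the constant in the conditional coding theorem. By a \emph{conditional semimeasure} we mean a non-negative function $m(x\cnd y)$ with $\sum_xm(x\cnd y)\le1$ for all $y$. The first part of the following statement is standard.

\begin{corollary}
For every lower semicomputable conditional semimeasure $m$ there is a prefix-free machine $U$ such that $\KS_U(x\cnd y)\le-\log m(x\cnd y)+2$ for all $x,y$. This statement becomes false if $2$ is replaced by any smaller real number, even if prefix-stable machines are allowed.
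\end{corollary}

\begin{proof}
The function $1+\min\{j\colon m(x\cnd y)>2^{-j}\}$ is upper semicomputable, has weight at most $1/2$, and does not exceed $-\log m(x\cnd y)+2$. So Section~\ref{half} applies.

Given $c<2$, choose a rational $\varepsilon>0$ such that $1/2+\varepsilon<2^{1-c}$. Take $K$ from Proposition~\ref{threshold} and let $m=2^{-K}/(1/2+\varepsilon)$. This is a lower semicomputable conditional semimeasure, and $-\log m+c<K+1$. Since complexities are integers, $\KS_U\le-\log m+c$ would imply $\KS_U\le K$.
\end{proof}

\subsection{Prefix-stable vs prefix-free}

So the threshold is the same for both kinds of machines, and up to weight $1/2$ they have the same complexity functions. Immediately above this weight the two classes differ. This answers Question~5 of~\cite{bks}.

\begin{proposition}\label{freestable}
For every $\varepsilon>0$ there is a universal prefix-stable machine $U$ such that $\KS_U$ has weight at most $1/2+\varepsilon$, and every prefix-free machine $V$ satisfies $\KS_V(x\cnd y)>\KS_U(x\cnd y)$ for some $x$ and $y$.
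\end{proposition}

\begin{proof}
We shorten a description bit by bit, and a prefix-free opponent has to pay for each step. A similar move, applied to conditions, is used in~\cite[Theorem~8]{aps}.

Fix an integer $T\ge2$ such that $3\cdot2^{-T}\le\varepsilon$. Let $U(1^Tp,y)=W(p,y)$ for a universal prefix-stable $W$; this makes $U$ universal. For a condition $y$, we use the remaining descriptions against the $y$th prefix-free machine $V_y$. Whenever we declare a string to be a $U$-description of an object given $y$, we do the same for all its extensions.

The \emph{free space} is the complement of the cone of $1^T$ and of the cones of the descriptions declared so far. We work in passes. At the start of a pass we split the free space into finitely many disjoint cones of depth at least $T$, and then process these cones in turn.

To process the cone of $u$, take a fresh object $x$. For $j=T,T-1,\ldots,0$, declare $u0^j$ to be a description of $x$, and wait until $V_y$ provides a description of $x$ given $y$ of length at most $|u|+j$. If that description is strictly shorter than $u0^j$, or if $j=0$, we stop and call $x$ \emph{finished}, with weight $w=2^{-|u|-j}$.

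The cones of the $V_y$-descriptions of a finished object have total measure at least $(2-2^{-T})w$. Indeed, either one of them has measure at least $2w$, or $w=2^{-|u|}$ and there are descriptions of all the lengths $|u|,\ldots,|u|+T$. In the second case their cones are disjoint because $V_y$ is prefix-free. So the total weight of the finished objects never exceeds
\[
\frac1{2-2^{-T}}<\frac12+2^{-T}.
\]

Each completed pass uses at least a fraction $2^{-T}$ of the free space. If all the passes were completed, the total weight of the finished objects would tend to $1-2^{-T}\ge1/2+2^{-T}$, which contradicts this bound. So we wait forever for some object $x$, and for this object $\KS_{V_y}(x\cnd y)>\KS_U(x\cnd y)$.

The last description of this object adds at most $2^{-T}$ to the Kraft sum of $\KS_U$ for the condition $y$, and so does the copy of $W$. Hence this sum is at most $1/2+3\cdot2^{-T}$.
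\end{proof}

\section{Plain complexity: is counting enough?}

We return to plain machines with isolated objects and without conditions. Let $\KS$ be the complexity function of a fixed universal machine. For a function $F$ on strings, let $N_F(n)$ be the number of strings $x$ with $F(x)=n$. Call $F$ \emph{realizable} if $F=\KS_V$ for some machine $V$. Realizable functions are upper semicomputable and satisfy $N_F(n)\le2^n$. Question~3 of~\cite{bks} asks about the converse.

We will use a standard observation. If an enumerable set $R$ contains at most $2^n$ pairs $(x,n)$ for each $n$, then the function
\begin{equation}\label{requests}
x\mapsto\min\{n\colon(x,n)\in R\}
\end{equation}
is realizable: when a new pair $(x,n)$ appears, give $x$ an unused description of length~$n$. In particular, an upper semicomputable $F$ with $N_F(n)\le\frac12\cdot2^n$ for all $n$ is realizable, since we may take $R=\{(x,n)\colon F(x)\le n\}$.

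The constant $1/2$ is sharp here as well. Above it, the numbers $N_F(n)$ do not determine whether $F$ is realizable.

\begin{proposition}\label{plain}
Let $\varepsilon>0$, and let $\mathcal F$ be the class of upper semicomputable functions $F=\KS+O(1)$ with natural values such that $N_F(n)\le(1/2+\varepsilon)2^n$ for all $n$.

\textup{(a)}~There are a universal machine $U$ and a permutation $\pi$ of strings that changes at most the last bit of each string, such that $\KS_U$ and $\KS_U\circ\,\pi$ both belong to $\mathcal F$, but $\KS_U\circ\,\pi$ is not realizable.

\textup{(b)}~Realizability is a $\Sigma^0_3$-complete property of an index of an upper semicomputable function. No $\Pi^0_3$ property of indices agrees with it on all the indices of functions from~$\mathcal F$.
\end{proposition}

Here an index of $F$ is a program that enumerates the pairs $(x,n)$ with $F(x)\le n$. By Proposition~\ref{main}, the realizable functions in $\mathcal F$ are complexity functions of universal machines, so~(b) applies to this class too. For comparison, the Kraft inequality, which describes unconditional prefix complexity functions, is a $\Pi^0_1$ property of an index.

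\begin{proof}
Given an enumerable set $S\subseteq\mathbb N$, we effectively construct a function $F\in\mathcal F$ that has the form described in~(a) and is realizable if and only if $S$ is decidable.

Fix $\delta=2^{-k}$ such that $k\ge4$ and $5\delta\le\varepsilon$. Let $H(\Lambda)=k+2$, and let $H(z0)=H(z1)=\KS(z)+k+2$. The function $H$ is upper semicomputable, equals $\KS+O(1)$, and does not depend on the last bit. Counting the descriptions, we get
\begin{equation}\label{few}
\#\{x\colon H(x)\le n\}\le\delta2^n\qquad\text{for all $n$.}
\end{equation}

Let $n_e=2k+(k+1)e$ for $e\in\mathbb N$, so the intervals $[n_e-k,n_e]$ are disjoint. Split the list of all strings into consecutive blocks $Z_0,Z_1,\ldots$ with
\[
\#Z_e=(1/2+2\delta)2^{n_e}.
\]
Computably assign to each $z\in Z_e$ an integer $h(z)\in[n_e-k,n_e-1]$ so that each value $j$ is used at most $(1/2+4\delta)2^j$ times. This is possible, since these bounds are integers and their sum is $(1/2+4\delta)(1-\delta)2^{n_e}\ge\#Z_e$.

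Define two functions $f$ and $g$ by $f(\Lambda)=g(\Lambda)=\infty$ and, for $z\in Z_e$, by the table
\[
\begin{array}{c|cc|cc}
 & f(z0) & f(z1) & g(z0) & g(z1)\\ \hline
e\notin S & n_e & \infty & n_e & \infty\\
e\in S & h(z) & n_e & n_e & h(z)
\end{array}
\]
Let $F=\min(f,H)$ and $G=\min(g,H)$. When $e$ enters $S$, the values in the table can only decrease. So $F$ and $G$ are upper semicomputable, and their indices can be computed from a program that enumerates $S$. Let $\pi$ exchange $z0$ and $z1$ for all $z\in Z_e$ with $e\in S$, and fix the other strings. Then $f=g\circ\pi$ and $H=H\circ\pi$, so $F=G\circ\pi$.

A finite value of $g$ never changes once it has appeared. Therefore the set
\[
R=\{(x,n)\colon g(x)=n\ \text{ or }\ H(x)\le n\}
\]
is enumerable. By~\eqref{few} and the choice of $Z_e$ and $h$, it contains at most $(1/2+5\delta)2^n\le2^n$ pairs for each $n$. The function~\eqref{requests} for this $R$ is $G$. So $G$ is realizable and $N_G(n)\le(1/2+\varepsilon)2^n$. The machine that realizes $G$ is optimal, since $G\le H$, and Proposition~\ref{main} gives a universal $U$ with $\KS_U=G$. Thus $G\in\mathcal F$. Also $F\in\mathcal F$, because $N_F=N_G$ and a change of the last bit changes the complexity by $O(1)$.

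If $S$ is decidable, then $\pi$ is a computable involution, and the machine $p\mapsto\pi(U(p))$ realizes~$F$.

Conversely, assume that $F=\KS_V$. Consider the following enumerable property of $e$: \emph{at least $(1/2+\delta)2^{n_e}$ strings $z0$ with $z\in Z_e$ have $V$-descriptions of length exactly~$n_e$}. If $e\notin S$, then by~\eqref{few} we have $F(z0)=n_e$ for all $z\in Z_e$ with at most $\delta2^{n_e}$ exceptions, so the property holds. If $e\in S$, the same argument applies to the strings $z1$. They occupy more than half of the descriptions of length $n_e$, so the property fails. Hence the complement of $S$ is enumerable, and $S$ is decidable.

To get~(a), take an undecidable enumerable $S$. To get~(b), note that realizability has the form
\[
\exists V\ \forall x,n\ \bigl(F(x)\le n\iff\KS_V(x)\le n\bigr),
\]
so it is $\Sigma^0_3$. The set of programs that enumerate decidable sets is $\Sigma^0_3$-complete~\cite[Section~IV.3]{soare}, and in particular is not $\Pi^0_3$. Our construction is a many-one reduction of this set to realizability that produces only indices of functions from $\mathcal F$. Both claims of~(b) follow.
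\end{proof}

\begin{thebibliography}{99}

\bibitem{solomonoff}
R.J.~Solomonoff, A formal theory of inductive inference. Part I, \emph{Information and Control}, \textbf{7}, 1--22 (1964).

\bibitem{kolmogorov}
A.N.~Kolmogorov, Three approaches to the quantitative definition of information, \emph{Problemy Peredachi Informatsii}, \textbf{1}(1), 3--11 (1965).

\bibitem{robson}
J.M.~Robson, An estimate of the store size necessary for dynamic storage allocation, \emph{Journal of the ACM}, \textbf{18}(3), 416--423 (1971).

\bibitem{chaitin}
G.J.~Chaitin, A theory of program size formally identical to information theory, \emph{Journal of the ACM}, \textbf{22}(3), 329--340 (1975).

\bibitem{gacs}
P.~G\'acs, On the relation between descriptional complexity and algorithmic probability, \emph{Theoretical Computer Science}, \textbf{22}, 71--93 (1983).

\bibitem{soare}
R.I.~Soare, \emph{Recursively Enumerable Sets and Degrees}, Springer, 1987.

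\bibitem{us}
V.A.~Uspensky, A.~Shen, Relations between varieties of Kolmogorov complexities, \emph{Mathematical Systems Theory}, \textbf{29}, 271--292 (1996).

\bibitem{games}
An.~Muchnik, I.~Mezhirov, A.~Shen, N.~Vereshchagin, \emph{Game interpretation of Kolmogorov complexity} (2010), \url{https://arxiv.org/abs/1003.4712}.

\bibitem{wsh}
I.~Wood, P.~Sunehag, M.~Hutter, \emph{(Non-)Equivalence of universal priors} (2011), \url{https://arxiv.org/abs/1111.3854}.

\bibitem{bds}
L.~Bienvenu, D.~Desfontaines, A.~Shen, Generic algorithms for halting problem and optimal machines revisited, \emph{Logical Methods in Computer Science}, \textbf{12}(2:1), 1--29 (2016), \url{https://arxiv.org/abs/1505.00731}.

\bibitem{suv}
A.~Shen, V.A.~Uspensky, N.~Vereshchagin, \emph{Kolmogorov Complexity and Algorithmic Randomness}, American Mathematical Society, 2017.

\bibitem{aps}
M.~Andreev, G.~Posobin, A.~Shen, \emph{Plain stopping time and conditional complexities revisited} (2017), \url{https://arxiv.org/abs/1708.08100}.

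\bibitem{bks}
B.~Bauwens, A.~Kozachinskiy, A.~Shen, \emph{All Kolmogorov complexity functions are optimal, but are some more optimal?} (2025), \url{https://arxiv.org/abs/2506.16180}.

\end{thebibliography}
\end{document}
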